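# When Do Sign Constraints Replace the Oracle in Laplacian Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how closely the oracle Cramér–Rao bound (CRB) for a sparse Laplacian precision matrix is approached by the maximum likelihood estimator (MLE) that uses only the signs of the entries. This estimator has no penalty, threshold, or support information. We show that the answer depends on the dimension of the graph, and that the critical dimension is four. For bounded-degree graphs with $M$ nodes that are planar or have volume growth of order $d<4$, the mean-squared error (MSE) and the symmetrized Stein risk are within a constant factor of their oracle values once the sample size is polylogarithmic in $M$. On the four-dimensional torus, the large-sample Stein risk exceeds its oracle value by the factor $c\log\log M+O(1)$, with an explicit $c\approx0.474$, while the MSE stays within a constant factor. In dimensions five and above, both risks lose a factor of order $\log M$. We express the exact constants through the intersections of two random walks.

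**Index Terms:** Laplacian matrix estimation, oracle Cramér–Rao bound, sign constraints, planar graphs, critical dimension

## I. Introduction

The Laplacian-constrained Gaussian Markov random field (LGMRF) is a standard model for signals that vary smoothly over a network [2]. The network is usually sparse and its edges are usually unknown. A basic issue in performance analysis is therefore the cost of not knowing them.

Halihal, Routtenberg, and Poor [1] derived two oracle CRBs for this model, both of which use the true support. They leave the nonpositivity of the off-diagonal entries out of the bounds, since inequality constraints do not change a local bound. At a sparse graph, however, almost all of these constraints are active, so they strongly affect the MLE. This leads to our question: *on which graphs do the sign constraints alone give the accuracy of the oracle?*

Several works treat sign constraints as a form of regularization. Slawski and Hein [3] introduced this view for M-matrices. Soloff, Guntuboyina, and Jordan [4] showed that, with $N$ samples, the symmetrized Stein loss per node is $O(\sqrt{\log M/N})$, and that the estimator does not adapt to diagonal matrices. The closest work is that of Pavez [5], who obtained this rate for Laplacians. He improved it to $\log M/N$ for trees with known edges, and asked whether knowledge of the topology improves it in general.

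Other approaches promote sparsity explicitly. Penalized estimators reach a squared error of order $s\log M/N$ on well-conditioned graphs with $s$ edges [6], [7]. If no edge is weak, the support can be recovered first [8] and the weights refitted. The unpenalized estimate contains many false edges, which has recently motivated sparsifying it [9]. To our knowledge, no oracle-rate guarantee for the unpenalized estimate, and no dependence of its risk on dimension, has been established.

In this paper, we obtain the following ratios between the risk of the sign-constrained MLE and its oracle value.

| Graph | Stein risk ratio | MSE ratio | Regime |
|---|---|---|---|
| Planar, or growth $d<4$ | $O(1)$ | $O(1)$ | $N\ge\operatorname{polylog}M$ |
| Torus, $d=4$ | $2\pi^2g^2\log\log M+O(1)$ | $\Theta(1)$ | $N\to\infty$ |
| Torus, $d\ge5$ | $(1+o(1))\log M/(dI_d)$ | $\Theta(\log M)$ | $N\to\infty$ |

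Here $g$ is the lattice Green function at the origin. The constant $I_d$ is the expected number of other sites visited by both of two independent random walks started there. In the normalization of [5], the first row improves $\sqrt{\log M/N}$ to $1/N$. It requires no knowledge of the topology and no spectral gap.

*Notations and Organization:* The Euclidean, Frobenius, and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$, and $\dagger$ is the pseudo-inverse. For a pair of distinct nodes $e=\{i,j\}$, we put $b_e=\mathbf e_i-\mathbf e_j$. For a vector $\delta$ indexed by all pairs, $L(\delta)=\sum_e\delta_eb_eb_e^T$. Constants $C$ may change between lines and depend only on the parameters $\kappa$, $d$, and $V$ introduced below.

Section II develops general risk bounds. Section III applies them to planar and low-dimensional graphs, and Section IV treats tori of dimension at least four. Section V discusses special cases, and Section VI concludes.

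## II. Risk Bounds for the Sign-Constrained MLE

In this section, we reduce the analysis of the estimator to the construction of a deterministic matrix, which we call a barrier. Subsection II-A describes the model. Subsections II-B and II-C treat finite and large samples, respectively.

### A. Problem Formulation and Oracle CRBs

Let $L=L(w)$ with $w\ge0$, so that $-w$ is the parameter $\alpha$ of [1]. The support $\mathcal E$ of $w$ has $s$ elements and defines a connected graph $\mathcal G$ on $M\ge2$ nodes. We write $L_{\mathcal G}$ for its unit-weight Laplacian and assume throughout that
$$L_{\mathcal G}\preceq L\preceq\kappa I. \tag{1}$$
After rescaling, (1) holds whenever the degrees are bounded and the weights lie in a fixed positive interval. It also permits arbitrarily weak edges, provided that they are bypassed by short paths of strong edges.

Let $\Sigma=L^\dagger$, and let $R_e=b_e^T\Sigma b_e$ be the effective resistance. By (1), the weighted and unweighted degrees are at most $\kappa$. Moreover, $2/\kappa\le R_e\le M$ for all pairs, and $R_e\le1$ on $\mathcal E$.

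We observe $N$ independent samples $x[n]\sim\mathcal N(0,\Sigma)$. The Fisher information matrix of [1] is $J=\frac N2\Gamma$, where $\Gamma_{ef}=(b_e^T\Sigma b_f)^2$. The associated norm satisfies
$$\|\delta\|_\Gamma^2\triangleq\delta^T\Gamma\delta=\|\Sigma^{1/2}L(\delta)\Sigma^{1/2}\|_F^2\ge2\kappa^{-2}\|\delta\|^2. \tag{2}$$
The two oracle CRBs are $B_1=(J_{\mathcal{EE}})^{-1}$ and $B_2=(J^{-1})_{\mathcal{EE}}\succeq B_1$. From (2) and $[B_1]_{ee}\ge1/J_{ee}$,
$$2s/N\le\operatorname{Tr}B_1\le\operatorname{Tr}B_2\le\kappa^2s/N. \tag{3}$$

Put $S_e=\frac1N\sum_n(b_e^Tx[n])^2$. The sign-constrained MLE is
$$\hat w=\arg\max_{v\ge0}\ \log\det\!\big(L(v)+\mathbf 1\mathbf 1^T/M\big)-\sum\nolimits_ev_eS_e,$$
where $v$ is indexed by all pairs. It exists and is unique almost surely [5], [7]. Let $\hat L=L(\hat w)$, with resistances $\hat R_e$. The optimality conditions are
$$\hat R_e\le S_e,\qquad\hat w_e(S_e-\hat R_e)=0. \tag{4}$$
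Since $\hat w_e\hat R_e\le1$, they imply $\hat w_e\le1/S_e$ [10].

Besides the squared error, we use the unnormalized symmetrized Stein loss
$$D=\operatorname{Tr}\big((\hat L-L)(L^\dagger-\hat L^\dagger)\big)=\sum\nolimits_e(\hat w_e-w_e)(R_e-\hat R_e).$$
To second order, $D$ equals $\|\hat w-w\|_\Gamma^2$. Its oracle value is thus $\operatorname{Tr}(\Gamma_{\mathcal{EE}}B_1)=2s/N$.

### B. Finite-Sample Bound

For a symmetric matrix $A$, define $H(A)=L^{1/2}AL^{1/2}$. Then
$$\|H(A)\|_F^2=\sum\nolimits_{e,f}w_ew_f(b_e^TAb_f)^2. \tag{5}$$

**Theorem 1 (Barrier Bound).** *Let $N\ge200\log M$, and let $A\succeq0$ be a deterministic matrix with $\|H(A)\|_{\rm op}\le\sqrt N/4$. Put $t_e=b_e^TAb_e/R_e$. Then*
$$\mathbb E\big[D+\|\hat w-w\|^2\big]\le\frac CN\Big(M+\|H(A)\|_F^2+\sum_eR_e^2\exp(-t_e^2/4)\Big). \tag{6}$$

*Proof.* Let $\Delta=\hat w-w$ and $z_{N,e}=\sqrt N(R_e-S_e)$. Since $NS_e/R_e\sim\chi^2_N$, Lemma 1 of [11] gives
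$$\Pr(z_{N,e}>tR_e)\le\exp(-t^2/4),\qquad t\ge0. \tag{7}$$
Hence the event $\Omega=\{S_e\ge R_e/2\text{ for all }e\}$ fails with probability at most $M^2\exp(-N/16)$. On $\Omega$, we have $\hat w_e\le\kappa$ for every pair.

*Step 1: Comparison of the losses.* Put $E=\hat L-L$ and $\hat d_i=\hat L_{ii}$. Since $\hat L\preceq2\operatorname{diag}(\hat d)$, every $v\perp\mathbf 1$ satisfies $v^T\hat L^\dagger v\ge\sum_iv_i^2/(2\hat d_i)$. Therefore
$$D=\operatorname{Tr}(E\hat L^\dagger EL^\dagger)\ge\frac1{2\kappa}\sum_{i,j}E_{ij}^2/\hat d_i.$$
On $\Omega$, each row satisfies $\sum_{j\ne i}E_{ij}^2\le6\kappa\sum_jE_{ij}^2/\hat d_i$. This is immediate if $\hat d_i\le2\kappa$. Otherwise, the left side is at most $\kappa\hat d_i+\kappa^2\le\frac32\kappa\hat d_i$, while $E_{ii}^2/\hat d_i\ge\hat d_i/4$. Summing over the rows gives
$$\|\Delta\|^2\le6\kappa^2D\quad\text{on }\Omega. \tag{8}$$

*Step 2: Use of the signs.* By (4), $\sum_e\Delta_e(S_e-\hat R_e)\le0$. This yields the basic inequality $\sqrt N D\le\Delta^Tz_N$, as in [4], [5].

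Let $\phi_e=b_e^TAb_e$. Put $u_e=z_{N,e}-\phi_e$ on $\mathcal E$, and $u_e=(z_{N,e}-\phi_e)_+$ off $\mathcal E$. Because $\Delta_e\ge0$ off $\mathcal E$,
$$\sqrt N D\le\Delta^T\phi+\|\Delta\|\,\|u\|.$$
Let $\lambda_k$ be the eigenvalues of $X=\Sigma^{1/2}\hat L\Sigma^{1/2}$ on $\mathbf 1^\perp$. Then $D=\sum_k(\lambda_k-1)^2/\lambda_k$ and $\Delta^T\phi=\operatorname{Tr}((X-I)H(A))$. For $\lambda>0$ and $|a|\le1/4$,
$$(\lambda-1)a\le\frac{(\lambda-1)^2}{2\lambda}+a^2,$$
as one checks separately for $\lambda\le2$ and $\lambda>2$. Applying this in an eigenbasis of $X$ gives $\Delta^T\phi/\sqrt N\le D/2+\|H(A)\|_F^2/N$. Together with (8), we obtain
$$ND\le4\|H(A)\|_F^2+24\kappa^2\|u\|^2\quad\text{on }\Omega. \tag{9}$$

*Step 3: Expectations.* On $\mathcal E$, we have $\mathbb Eu_e^2=2R_e^2+\phi_e^2$, and (1) gives
$$\sum\nolimits_{e\in\mathcal E}\phi_e^2\le\operatorname{Tr}(AL_{\mathcal G}AL_{\mathcal G})\le\|H(A)\|_F^2.$$
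Off $\mathcal E$, integrating (7) gives $\mathbb Eu_e^2\le4R_e^2\exp(-t_e^2/4)$. By (8) and (9), the contribution of $\Omega$ obeys (6).

Finally, the basic inequality and the bounds $\hat w_e\le1/S_e$ and $w_e\le1/R_e$ always give
$$D+\|\Delta\|^2\le C\sum\nolimits_e\big(1+S_e/R_e+R_e^2/S_e^2\big).$$
The right side has second moment at most $CM^4$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $CM^3\exp(-N/32)\le C/N$. ∎

### C. Large-Sample Risk

Let $Z$ be a symmetric, centered Gaussian matrix with $\operatorname{Cov}(Z_{ij},Z_{kl})=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$, and put $z_e=b_e^TZb_e$. Let $\delta^*$ maximize
$$\Phi(\delta)=2z^T\delta-\|\delta\|_\Gamma^2\quad\text{over}\quad\mathcal T=\{\delta:\delta_e\ge0\text{ for }e\notin\mathcal E\}.$$
Since $\mathcal T$ is a convex cone,
$$\Phi(\delta^*)=z^T\delta^*=\|\delta^*\|_\Gamma^2,\qquad\|\delta-\delta^*\|_\Gamma^2\le\Phi(\delta^*)-\Phi(\delta)\quad(\delta\in\mathcal T). \tag{10}$$
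The next theorem is the classical boundary limit [12], together with convergence of the risks.

**Theorem 2 (Limiting Risks).** *For fixed $L$,*
$$\eta\triangleq\lim_{N\to\infty}\frac{N\,\mathbb ED}{2s}=\frac{\mathbb E\Phi(\delta^*)}{2s},\qquad\nu\triangleq\lim_{N\to\infty}\frac{N\,\mathbb E\|\hat w-w\|^2}{2s}=\frac{\mathbb E\|\delta^*\|^2}{2s}.$$
*Moreover, $\eta\ge1$ and $2s\nu\ge N\operatorname{Tr}B_1$.*

*Proof.* The central limit theorem gives $z_N\Rightarrow z$. Let $\delta_N=\sqrt N\Delta$. By (8), (9) with $A=0$, and the estimate on $\Omega^c$, both $ND$ and $\|\delta_N\|^2$ are uniformly integrable.

Since $\partial R_e/\partial w_f=-\Gamma_{ef}$, we have $\sqrt N(S-\hat R)=\Gamma\delta_N-z_N+o_P(1)$ and $ND=\|\delta_N\|_\Gamma^2+o_P(1)$. Along any weakly convergent subsequence, (4) therefore becomes the set of optimality conditions for $\delta^*$. This proves both limits.

The cone $\mathcal T$ is the $\Gamma$-orthogonal sum of the subspace $\mathbb R^{\mathcal E}$ and another cone. As $\operatorname{Cov}(z)=2\Gamma$, the corresponding components of $\delta^*$ are independent. The first is centered with covariance $NB_1$, which gives both inequalities. ∎

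The number $s\eta$ is the statistical dimension [13] of $\mathcal T$ in the Fisher metric.

## III. Planar and Low-Dimensional Graphs

In this section, we construct barriers for which the right side of (6) is $O(M/N)$. We say that $\mathcal G$ has *growth $(V,d)$* if every ball of radius $r\ge1$ in the graph distance $\rho$ has at most $Vr^d$ nodes. Subsection III-A constructs auxiliary kernels, and Subsection III-B combines them into a barrier.

### A. Separating Kernels

We say that $L$ has *separating kernels with exponent $p$* if, for every integer $k\ge1$, there is a matrix $K_k\succeq0$ with the following properties:

- **K.1:** $K_k$ has unit diagonal, nonnegative entries, and row sums at most $Ck^p$.
- **K.2:** $\|H(K_k)\|_F^2\le CM/k$.

By K.1, $\|K_k\|_{\rm op}\le Ck^p$, and $b_e^TK_kb_e\ge1$ for all but $CMk^p$ pairs. Our first construction uses slowly varying unit vectors, as in Yu's property A [14].

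**Lemma 1.** *If $\mathcal G$ has growth $(V,d)$ with $d<4$, then $L$ has separating kernels with $p=8/(4-d)$.*

*Proof.* For $r\ge1$, let $f_i$ be the unit vector proportional to $\exp(-\rho(i,\cdot)/r)$, and put $K_{ij}=f_i^Tf_j$. The vectors have norm at least one before normalization. The triangle inequality and the growth bound thus give
$$K_{ij}\le\min\{1,\ Cr^d\exp(-\rho(i,j)/2r)\}.$$
Hence the row sums are at most $C(r\log2r)^d\le Cr^4$.

For adjacent nodes $i,i'$, we have $|f_i-f_{i'}|\le7f_i/r$ entrywise. Thus $|b_e^TKb_{e'}|\le49K_{ij}/r^2$ for edges $e\ni i$ and $e'\ni j$. By (5),
$$\|H(K)\|_F^2\le CMr^{d-4}(\log2r)^d.$$
The choice $r=k^{2/(4-d)}$ gives K.1 and K.2. ∎

Planar graphs can grow exponentially, so they need a different construction. We use the separator theorem with costs and masses [15], [16]:

> The nodes of a planar graph with nonnegative masses and nonnegative costs $c_v$ can be partitioned into $U_0,U_1,U_2$ so that no edge joins $U_1$ to $U_2$, each of $U_1,U_2$ has at most $2/3$ of the total mass, and $c(U_0)\le C(\sum_vc_v^2)^{1/2}$.

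For a set of nodes $P$, let $\partial P$ consist of the nodes of $P$ that have a neighbor outside $P$. The next lemma is a weighted form of Frederickson's division [17].

**Lemma 2.** *Let $\mathcal G$ be planar. There is $C_0=C_0(\kappa)\ge1$ such that, for any node values $0<\omega_v\le1$, some partition of the nodes satisfies*
$$\Psi(P)\triangleq\sum_{v\in P}\omega_v^2+\omega(\partial P)\le C_0\ \text{ for every part }P,\qquad\sum_P\omega(\partial P)\le C_0\sum_v\omega_v^2.$$

*Proof.* Start with a single part, and split any part $P$ with $\Psi=\Psi(P)>C_0$ as follows. Give $v\in P$ the mass $\omega_v^2+\omega_v\mathbf 1\{v\in\partial P\}$. Let its cost be the sum of $\omega$ over $v$ and its neighbors in $P$. The separator theorem for the induced graph gives $c(U_0)\le C_1\sqrt\Psi$, where $C_1=C_1(\kappa)$.

Put $P_1=U_0\cup U_1$ and $P_2=U_2$. All new boundary nodes lie in $U_0$ or are adjacent to it, and the mass of $U_0$ is at most $2c(U_0)$. For large $C_0$, it follows that
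$$\Psi\le\Psi(P_1)+\Psi(P_2)\le\Psi+C_1\sqrt\Psi,\qquad\Psi(P_1),\Psi(P_2)\ge\Psi/4.$$
Both parts are nonempty, so the process terminates. Also, $\sqrt{\Psi(P_1)}+\sqrt{\Psi(P_2)}\ge\frac43\sqrt\Psi$. Hence the sum of $\Psi(P)-3C_1\sqrt{\Psi(P)}$ over the current parts never increases.

If no split occurs, there are no boundary nodes. Otherwise, each final part has $\Psi(P)\ge C_0/4$, and so contributes at least one to this sum when $C_0$ is large. There are then at most $\sum_v\omega_v^2$ parts, which proves the second claim. ∎

A single partition only gives $\|H(K)\|_F^2\le CM$. We gain the factor $1/k$ by averaging partitions whose boundaries avoid each other.

**Lemma 3.** *If $\mathcal G$ is planar, then $L$ has separating kernels with $p=4$.*

*Proof.* Put $\varepsilon=1/(2C_0k^2)$. We construct partitions $\mathcal P_1,\dots,\mathcal P_k$ successively by Lemma 2. In each round, a node is *marked* if it is a boundary node of an earlier partition. Set $\omega_v=\varepsilon\sqrt k$ on marked nodes, and $\omega_v=\varepsilon$ elsewhere.

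If at most $M/k$ nodes are marked, then $\sum_v\omega_v^2\le2\varepsilon^2M$. The new partition then has at most $2C_0\varepsilon M=M/k^2$ boundary nodes. By induction, these bounds hold in all $k$ rounds. Consequently, in every round,
$$|P|\le C_0\varepsilon^{-2}\le Ck^4,\qquad\sum\nolimits_P\omega(\partial P)^2\le2C_0^2\varepsilon^2M. \tag{11}$$

Let $K^{(a)}=\sum_{P\in\mathcal P_a}\mathbf 1_P\mathbf 1_P^T$ and $K_k=\frac1k\sum_aK^{(a)}$. Property K.1 follows from (11).

For $a\le a'$ and $P\in\mathcal P_{a'}$, let $m_P$ count the nodes of $\partial P$ that are boundary nodes of $\mathcal P_a$. For $P'\in\mathcal P_a$, an edge contributes to $\mathbf 1_P^TL\mathbf 1_{P'}$ only if it leaves both $P$ and $P'$. Hence $\sum_{P'}|\mathbf 1_P^TL\mathbf 1_{P'}|\le2\kappa m_P$, and
$$\operatorname{Tr}\big(H(K^{(a)})H(K^{(a')})\big)=\sum_{P,P'}(\mathbf 1_P^TL\mathbf 1_{P'})^2\le4\kappa^2\sum_Pm_P^2.$$
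By (11), this is at most $CM$ for $a=a'$. For $a<a'$ it is at most $CM/k$, because the counted nodes are marked in round $a'$. Averaging over $a$ and $a'$ gives K.2. ∎

### B. Attainment of the Oracle CRB

**Theorem 3 (Oracle Accuracy from Signs Alone).** *Suppose that (1) holds and that $\mathcal G$ is planar or has growth $(V,d)$ with $d<4$. There are constants $C$ and $\gamma$ such that, for $N\ge C(\log M)^\gamma$,*
$$\mathbb E\|\hat w-w\|^2\le C\operatorname{Tr}B_1,\qquad\mathbb ED\le C\,\frac{2s}N.$$

*Proof.* Put $T=8\sqrt{\log M}$, and let $j_*$ be the least integer with $2^{j_*}\ge T^6$. Define $\theta(\lambda)=\lambda^{-1}\min\{\lambda^{-1/5},T\}$ for $\lambda>0$, and $\theta(0)=0$. With the kernels of Lemma 1 or Lemma 3, we apply Theorem 1 to
$$A=\theta(L)+\sum_{j=0}^{j_*}2^{j+1}K_{8^j}.$$

*Step 1: Norms.* The $k$th smallest nonzero eigenvalue of $L$ satisfies $\lambda_k\ge k^2/(2M^2)$, a bound of a known type [18]. To see this, walk around a spanning tree of $\mathcal G$, using each edge twice, and pull functions back to a path with $2M-1$ nodes. The norm does not decrease, and the Dirichlet energy at most doubles. The min-max principle then gives $\lambda_k\ge2\sin^2(\pi k/(4M-2))$.

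It follows that $\|H(\theta(L))\|_F^2\le\sum_k\lambda_k^{-2/5}\le CM$. Since $\sum_j2^j8^{-j/2}<\infty$, property K.2 yields $\|H(A)\|_F^2\le CM$. By K.1, $\|H(A)\|_{\rm op}\le CT^{6+18p}$. Thus Theorem 1 applies with $\gamma=6+18p$.

*Step 2: Height of the barrier.* For $0\le t\le T$, we have $t/\lambda\le\theta(\lambda)+t^6$, because either $\lambda^{-1/5}\ge t$ or $1/\lambda<t^5$. Therefore
$$b_e^T\theta(L)b_e\ge tR_e-2t^6. \tag{12}$$
Taking $t=\min\{(R_e/4)^{1/5},T\}$ gives $t_e\ge t/2$. As $R_e\le M$, we conclude that $R_e^2\exp(-t_e^2/8)\le C$ for every pair. It remains to prove that $\sum_e\exp(-t_e^2/8)\le CM$.

If $b_e^TK_{8^j}b_e\ge1$, then (12) gives $t_e\ge\min\{2^{j/6},T\}$. Classify the pairs by the first $j\le j_*$ at which this condition fails. Class $j$ has at most $CM8^{pj}$ pairs, and for $j\ge1$ these satisfy $t_e\ge2^{(j-1)/6}$. Pairs for which the condition never fails have $t_e\ge T$. Hence
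$$\sum_e\exp(-t_e^2/8)\le CM\Big(1+\sum_{j\ge1}8^{pj}\exp\big(-2^{(j-1)/3}/8\big)\Big)+M^{-6}\le CM.$$
The theorem follows from (6), (3), and $s\ge M-1$. ∎

## IV. Lattices of Dimension Four and Above

In this section, we compute the limiting risks on the unit-weight torus $\mathbb Z_n^d$, for which $M=n^d$ and $s=dM$. Subsection IV-A prepares the upper and lower bounds, and Subsection IV-B shows that they match.

### A. Preliminaries

Let $G$ be the Green function of the Laplacian on $\mathbb Z^d$, so that $LG=\mathbf 1_{\{0\}}$, and put $g=G(0)$. Then $G(x)=a_d|x|^{2-d}+O(|x|^{-d})$, with $a_4=1/(4\pi^2)$ [19, Thm. 4.3.1]. For $d\ge5$, define
$$\beta=\sum\nolimits_{x\ne0}G(x)^2,\qquad I_d=\beta/g^2.$$
Since $G(x)/g$ is the probability that a random walk visits $x$, this agrees with the description of $I_d$ in Section I.

We represent the displacement of a pair by $x\in(-n/2,n/2]^d$ and write $\Sigma_{ij}=\Sigma(i-j)$. We use the standard estimate
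$$\Sigma(x)=G(x)+O(n^{2-d}),\qquad|x|_\infty\le3n/4. \tag{13}$$
To verify it, let $p_t$ be the heat kernel on $\mathbb Z^d$. Then $G=\int_0^\infty p_t\,dt$ and $\Sigma(x)=\int_0^\infty(\sum_mp_t(x+nm)-n^{-d})\,dt$. By Fourier expansion, times $t\ge n^2$ contribute $O(n^{2-d})$ to both integrals. For $t\le n^2$, the terms with $m\ne0$ sum to $O(n^{-d})$, because $p_t(y)\le C(1+t)^{-d/2}\exp(-|y|/\sqrt{1+t})$.

For $e=\{i,j\}$ with displacement $x$, write
$$z_e=Z_{ii}+Z_{jj}+\sigma(x)\xi_e,\qquad\sigma(x)=2\sqrt{\Sigma(0)^2+\Sigma(x)^2}=2g+O(|x|^{2-d}).$$
Here $\xi_e=-2Z_{ij}/\sigma(x)$ is standard normal.

**Lemma 4.** *Let $A$ be symmetric and $\phi_e=b_e^TAb_e$. Put $u_e=\sigma\xi_e-\phi_e$ on $\mathcal E$, and $u_e=(\sigma\xi_e-\phi_e)_+$ off $\mathcal E$. There is a random symmetric matrix $Q$ such that*
$$\Phi(\delta^*)\le\|H(A+Q)\|_F^2,\qquad\mathbb E\|Q\|_F^2\le CM+\mathbb E\|u\|^2.$$
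*Moreover, $\mathbb Eu_e^2\le\sigma^2\exp(-\phi_e^2/2\sigma^2)$ whenever $e\notin\mathcal E$ and $\phi_e\ge0$.*

*Proof.* Take $Q_{ii}=Z_{ii}$ and $Q_{ij}=-u_{ij}/2$. Then $b_e^T(A+Q)b_e\ge z_e$, with equality on $\mathcal E$. By (10),
$$\|\delta^*\|_\Gamma^2\le\operatorname{Tr}\big(L(\delta^*)(A+Q)\big)\le\|\delta^*\|_\Gamma\|H(A+Q)\|_F.$$
The last claim follows by integrating the Gaussian tail. ∎

For the lower bounds, we place false edges on the pairs where $\xi_e$ is unusually large. For $|x|\ge r_0$, with $r_0$ a large constant, define
$$\tau_e=\sqrt{2d\log|x|}-1,\qquad q_e=\Pr(\xi_e>\tau_e),\qquad Y_e=\mathbf 1\{\xi_e>\tau_e\}/q_e.$$

**Lemma 5.** *Let $d\ge4$. Then $\mathbb E[z_eY_e]=2g\sqrt{2d\log|x|}+O(1)$. Moreover, let $r_0\le r\le n/4$, and let $0\le\mu_e\le r^{-d}$ be supported on $r\le|x|<2r$. Then*
$$\mathbb E\big\|\big(\mu_e(Y_e-1)\big)_e\big\|_\Gamma^2\le CM/\log r.$$

*Proof.* We have $\operatorname{Cov}(z_e,\xi_e)=4(\Sigma(0)-\Sigma(x))^2/\sigma(x)=2g+O(|x|^{2-d})$ and $\mathbb E[\xi_eY_e]=\tau_e+O(1)$. This gives the first claim.

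The second expectation equals $\sum_{e,f}\mu_e\mu_f\Gamma_{ef}\operatorname{Cov}(Y_e,Y_f)$. Put $a_{ik}=(1+|i-k|)^{2-d}$. Label $e=\{i,j\}$ and $f=\{k,l\}$ so that $i$ and $k$ are their closest endpoints. By (13), $\Gamma_{ef}\le Ca_{ik}^2$, and the correlation $\varrho$ of $\xi_e$ and $\xi_f$ satisfies
$$|\varrho|\le C(a_{ik}a_{jl}+a_{il}a_{jk})\le Ca_{ik}(a_{jl}+a_{il}).$$

Suppose first that $|\varrho|\le1/\log r$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner [20]. Throughout this range of correlations, that density is at most $C\exp(-(\tau_e^2+\tau_f^2)/2)\le Cq_eq_f\log r$. Hence $|\operatorname{Cov}(Y_e,Y_f)|\le C|\varrho|\log r$.

The sum of $a_{jl}+a_{il}$ over $l$ within distance $2r$ of $k$ is $O(r^2)$, and $\sum_ka_{ik}^3=O(1)$. There are $O(Mr^d)$ choices of $(i,j)$. These terms therefore contribute $O(Mr^{2-d}\log r)$.

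Now suppose that $|\varrho|>1/\log r$. Then both endpoints of $f$ lie within distance $C(\log r)^{1/(d-2)}$ of $e$. This leaves $O(\log^4r)$ choices of $f$ for each $e$. For these,
$$|\operatorname{Cov}(Y_e,Y_f)|\le(q_eq_f)^{-1/2}\le Cr^d\sqrt{\log r}\,\exp(-\sqrt{2d\log r}).$$
They contribute at most $CM(\log r)^{9/2}\exp(-\sqrt{2d\log r})\le CM/\log r$. ∎

The exact constant for $d\ge5$ also requires the following inequality.

**Lemma 6.** *For $d\ge5$, the function $W(x)=\sum_{y\ne0}G(y)G(x-y)$ satisfies $W\le\beta$, with equality at the origin and its neighbors.*

*Proof.* We have $W(0)=\beta$ and $LW(0)=0$. By symmetry, $W=\beta$ at the neighbors of the origin. It therefore suffices to prove $W(x)\ge W(x+\mathbf e_1)$ for $x\ne0$ with $x_1\ge0$.

Let $f=G\mathbf 1_{\{y\ne0\}}$, and let $\bar y$ be the reflection of $y$ in the plane $y_1=x_1+\frac12$. Then
$$W(x)-W(x+\mathbf e_1)=\sum_{y_1\le x_1}\big(f(y)-f(\bar y)\big)\big(G(x-y)-G(x+\mathbf e_1-y)\big).$$
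The function $G(y)$ decreases in $|y_1|$, since $p_t$ is a product of symmetric unimodal kernels. Hence every term with $y\ne0$ is nonnegative. The terms $y=0$ and $y=x$ sum to at least
$$\big(G(x)-G(x+\mathbf e_1)\big)\big(g-2G(\mathbf e_1)\big).$$
Finally, $g-2G(\mathbf e_1)=1/d-g>0$. Indeed, $2dg$ is the mean of $(\frac1d\sum_k(1-\cos\vartheta_k))^{-1}$ over independent uniform angles. It is nonincreasing in $d$ by Jensen's inequality, and equals $1.516\ldots$ for $d=3$ [21]. ∎

### B. Exact Loss Relative to the Oracle

**Theorem 4 (Critical and High Dimensions).** *Consider $\mathbb Z_n^d$ with $d$ fixed and $n\to\infty$.*

*(a) If $d=4$, then $\eta=2\pi^2g^2\log\log M+O(1)$ and $\nu=O(1)$.*

*(b) If $d\ge5$, then $\eta\sim\dfrac{\log M}{dI_d}$ and $\nu\sim\dfrac{\log M}{I_d^2}$.*

*Proof of (a).* Write $t=\log|x|$, $\ell=\log\log n$, and $c=2\sqrt8\,g$. We will use
$$\sum\nolimits_{2\le|x|\le n}|x|^{-4}t^{-1}=2\pi^2\ell+O(1).$$

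*Upper bound.* Let $\chi$ be smooth and nondecreasing, equal to $t$ for $t\le\log n-3$, and constant for $t\ge\log n-2$. Choose it with its first four derivatives bounded independently of $n$. Put $\phi(0)=0$ and $\phi(x)=c\sqrt{\chi(t)}+C_2$ for $x\ne0$. We apply Lemma 4 with $A_{ij}=-\phi(i-j)/2$.

For a large constant $C_2$, we have $\phi/\sigma\ge\sqrt{8t}+1$ at every $x\neq 0$. Since $\sum_{x\neq0}|x|^{-4}\exp(-\sqrt{8t})<\infty$, it follows that $\mathbb E\|Q\|_F^2=O(M)$.

In $\mathbb R^4$, the Laplacian of $f(\log|x|)$ is $(f''+2f')/|x|^2$. Taylor expansion thus gives
$$|L\phi(x)|\le|x|^{-2}\big(ct^{-1/2}+Ct^{-3/2}\big)\qquad\text{for }10\le|x|\le n\exp(-4).$$
The remaining points contribute $O(1)$ to $\sum_x(L\phi)^2$. Also, $L^2\phi(x)=O((1+|x|)^{-4})$. As $A$ commutes with $L$,
$$\|H(A)\|_F^2=\frac M4\sum_x(L\phi)^2\le\frac{\pi^2c^2}2M\ell+O(M),\qquad\|LAL\|_F^2=O(M).$$
The cross term in $\|H(A+Q)\|_F^2$ is $2\operatorname{Tr}(LALQ)$, whose mean is therefore $O(M)$. Hence
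$$\mathbb E\Phi(\delta^*)\le\tfrac12\pi^2c^2M\ell+O(M). \tag{14}$$

*Lower bound.* Put $\mu(x)=|x|^{-4}t^{-3/2}$ for $r_0\le|x|\le n/4$, and $\mu=0$ elsewhere. Let $\delta_e=\mu(x)Y_e$, so that $\delta\in\mathcal T$, and let $\bar\delta=\mathbb E\delta$. Lemma 5, with Minkowski's inequality over dyadic shells, gives
$$\mathbb E[z^T\delta]=\frac M2\sum_x\mu(x)\big(c\sqrt t+O(1)\big)=\pi^2cM\ell+O(M),\qquad\mathbb E\|\delta-\bar\delta\|_\Gamma^2=O(M).$$
By translation invariance, $\|\bar\delta\|_\Gamma^2=M\sum_xv(x)^2$, where
$$v(x)=\sum\nolimits_y\mu(y)\big(\Sigma(x)-\Sigma(x-y)\big).$$
The function $v$ is bounded, and replacing $\Sigma$ by $G$ changes it by $O(n^{-2})$. For $|x|\ge10$, we split the resulting sum into three parts:

- For $|y|\le|x|/2$, we have $|G(x)-G(x-y)|\le C|y||x|^{-3}$. These terms contribute $O(|x|^{-2}t^{-3/2})$.
- The sum $\sum_{|y|>|x|/2}\mu(y)G(x-y)$ is also $O(|x|^{-2}t^{-3/2})$.
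- The remaining part is $G(x)\sum_{|y|>|x|/2}\mu(y)\le G(x)(4\pi^2t^{-1/2}+Ct^{-3/2})$.

Thus $|v(x)|\le|x|^{-2}(t^{-1/2}+Ct^{-3/2})+Cn^{-2}$, and so $\|\bar\delta\|_\Gamma^2\le2\pi^2M\ell+O(M)$. It follows that
$$\mathbb E\Phi(c\delta/2)\ge\tfrac12\pi^2c^2M\ell-O(M).$$
This matches (14). Dividing by $2s=8M$ gives the formula for $\eta$.

By (10), we also have $\mathbb E\|\delta^*-c\bar\delta/2\|_\Gamma^2=O(M)$. Since $\|\bar\delta\|^2=O(M)$, inequality (2) gives $\nu=O(1)$. ∎

*Proof of (b).* Put $h=2g\sqrt{2\log M}$ and $\Pi=I-\mathbf 1\mathbf 1^T/M$. By (13), $\|\Sigma-g\Pi\|_F^2=M(\beta+o(1))$.

*Upper bound.* Fix $\epsilon>0$, and apply Lemma 4 with
$$A=\frac{(1+\epsilon)h}{2\beta}(\Sigma^2-g\Sigma),\qquad\text{so that}\qquad\|H(A)\|_F^2\sim(1+\epsilon)^2\frac{Mh^2}{4\beta}.$$
Here $\phi(x)=(1+\epsilon)h(W_n(0)-W_n(x))/\beta$, where $W_n=\Sigma*\Sigma-g\Sigma$.

The bound $|\Sigma(x)|\le C(1+|x|)^{2-d}$ is square summable. Together with (13), it shows that $W_n\to W$ pointwise, and that $W_n(x)$ is small for large $|x|$, uniformly in $n$. Hence there is a fixed radius outside which $\phi/\sigma\ge\sqrt{2\log M}$ for all large $n$. Those pairs contribute $O(M)$ to $\mathbb E\|u\|^2$.

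Inside that radius, Lemma 6 gives $\phi\ge-o(h)$, with $|\phi|=o(h)$ on the edges. Thus $\mathbb E\|Q\|_F^2=o(Mh^2)$. Letting $\epsilon\to0$, we obtain
$$\mathbb E\Phi(\delta^*)\le(1+o(1))\frac{Mh^2}{4\beta}. \tag{15}$$

*Lower bound.* Let $\mu$ be the uniform probability distribution on $n/8\le|x|<n/4$. Put $\delta_e=\mu(x)Y_e$ on this shell, $\delta_e=-g$ on $\mathcal E$, and $\delta_e=0$ elsewhere. Then $\delta\in\mathcal T$. With $\bar\delta=\mathbb E\delta$, Lemma 5 gives
$$\mathbb E[z^T\delta]\sim Mh/2,\qquad\mathbb E\|\delta-\bar\delta\|_\Gamma^2=o(M).$$
The matrix $\Sigma L(\bar\delta)$ differs from $\Sigma-g\Pi$ by the convolution kernel $\Sigma*\mu=O(n^{2-d})$. The squared $\ell^2$ norm of this kernel is $O(n^{4-d})$, so $\|\bar\delta\|_\Gamma^2\sim M\beta$.

Consequently, $\mathbb E\Phi(h\delta/2\beta)\sim Mh^2/(4\beta)$, which matches (15). Dividing by $2dM$ gives the formula for $\eta$.

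Finally, (10) and (2) give $\mathbb E\|\delta^*-h\bar\delta/2\beta\|^2=o(Mh^2)$. Since $\|\bar\delta\|^2\sim sg^2$, we obtain $\nu\sim\frac12(hg/2\beta)^2=\log M/I_d^2$. ∎

## V. Discussion and Special Cases

In this section, we interpret the results and record two further consequences of Theorem 1.

*1) Effect of the Signs:* If the signs are ignored, the limiting error matrix is $LZL$, whose $(i,j)$ entry has variance $L_{ii}L_{jj}+L_{ij}^2$. The MSE is then of order $M^2/N$. On the graphs of Theorem 3, the signs alone reduce it to order $M/N$. By Theorem 2, this is the exact large-sample order. Subject to (1), these graphs include radial distribution networks and planar graphs, the two kinds of topology simulated in [1].

*2) Why the Critical Dimension Is Four:* On a transient lattice, the barrier must be bounded on the edges and reach a height of order $\sqrt{\log r}$ at distance $r$. Its cost is the biharmonic energy $\sum_x(L\phi)^2$, and a unit rise at scale $r$ costs $r^{d-4}$. The same energy makes four the critical dimension of the membrane model [22].

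For $d\ge5$, the rise must occur next to the edges. The proof of Theorem 4 then shows that the excess MSE comes from bias: the true weights are underestimated by $(1+o(1))I_d^{-1}\sqrt{2\log M/N}$.

*3) General Graphs:* Theorem 1 with $A=4\sqrt{\log M}\,\Sigma$ bounds both risks by $CM\log M/N$ for $N\ge256\log M$. Thus the loss of order $\log M$ in Theorem 4 is the largest possible under (1).

*4) Sample Size:* The exponent $\gamma$ in Theorem 3 is large, and we have not optimized it. On the unit-weight two-dimensional torus, $N\ge C\log M$ suffices, using the barrier $A=\theta(L)$ alone.

Indeed, a pair at a large distance $\rho$ has $R_e\asymp\log\rho$. By Fourier expansion, the eigenvalues above $t^{-5}$ contribute only $O(\log t)$ to $R_e$. Taking $t=8\sqrt{\log\rho}$ gives $t_e\ge t/2$. The sum in (6) is therefore $O(M)$, while $\|H(A)\|_{\rm op}\le8\sqrt{\log M}$.

## VI. Conclusion

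In this paper, we compared the sign-constrained MLE of a Laplacian precision matrix with the oracle CRB. On bounded-degree planar graphs and on graphs of growth dimension below four, the signs replace knowledge of the support up to a constant factor. For the Stein risk this threshold is sharp, and we found the exact leading loss on tori of every dimension from four upward.

The results for those tori take $N\to\infty$ before $M\to\infty$, and their finite-sample versions remain open. Other directions include the optimal exponent $\gamma$, graphs with hubs, and the power-flow and diffusion models of [1].
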